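# Optimal Memory for Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic optimizer uses memory for two purposes: to *hold a solution* and to *average out noise*. Low-precision SGD pays for the second in every coordinate, while counting lower bounds see only the first. We ask: *how many memory states does stochastic optimization need?*

We answer this for time-invariant randomized machines. Consider $L$-smooth convex objectives on $\mathbb R^d$ with a minimizer of norm at most $R$ and gradient variance $\sigma^2$. The number of states necessary and sufficient for error $\varepsilon$ is
$$\big(\Theta(LR^2/\varepsilon)\big)^{d/2}\,\big(1+\sigma/\sqrt{L\varepsilon}\big),$$
with absolute constants. The noise is therefore paid for exactly once. In fixed dimension, the best error with $S$ states is $\Theta(S^{-2/(d+1)})$, where earlier bounds left a gap between $S^{-2/d}$ and $S^{-1/d}$. This error is reached with the optimal order of gradient queries. We also give matching bounds for nonsmooth objectives, function-value feedback and nonconvex global optimization.

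## 1 Introduction

Training in low precision saves memory, but rounding errors accumulate. Suppose that SGD keeps its model on a grid of spacing $\delta$. For a smooth objective, the grid contains a point with error of order $\delta^2$. Yet SGD with stochastic rounding stalls at error of order $\delta$ [Li et al., 2017; Yang et al., 2019]. It thus stores twice as many bits as the answer requires. The usual remedies keep a second, high-precision vector, which costs memory too.

In one dimension the loss is unavoidable: an $S$-state machine cannot estimate the bias of a coin with squared error $o(1/S)$ [Leighton and Rivest, 1986]. To our knowledge, the optimal rate for stochastic optimization was unknown in every dimension $d\ge2$. This paper determines it.

**Problem Formulation.** We minimize $F:\mathbb R^d\to\mathbb R$ through a stochastic oracle. A *machine* has $S$ states and an initial distribution. Each state $s$ has a query distribution $Q_s$ and an output $o(s)\in\mathbb R^d$.

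In state $s$, the oracle is queried at a point drawn from $Q_s$. The next state is an arbitrary randomized function of $s$ and the answer. Anything else that the machine wants to know, including the time or the point drawn, must be in its state. If every $Q_s$ is a point mass, the machine makes *point queries*. Its error is
$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E F(o(s_t))-F^*,\qquad F^*:=\inf F .$$
A machine may halt by entering an absorbing state. Its error is then the usual expected suboptimality of its output. We write $S^*(\varepsilon)$ for the fewest states with which one machine has error at most $\varepsilon$ on every admissible objective and oracle.

**Summary of Technical Contributions.** Suppose that the gradient is $\alpha$-Hölder with constant $L$. The smooth case is $\alpha=1$ and the nonsmooth case is $\alpha=0$. Two scales govern the problem:
$$r:=(\varepsilon/L)^{1/(1+\alpha)},\qquad \nu:=\varepsilon/r=Lr^\alpha .$$
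They are the precisions needed for the model and for the gradient. We prove the following bounds, each tight up to a factor $2^{O(d)}$. The last column takes $\alpha=1$ and fixes $d,L,R,\sigma$.

| Objective, feedback | $S^*(\varepsilon)$ | Best error with $S$ states |
|---|---|---|
| convex, gradients | $(R/r)^d(1+\sigma/\nu)$ | $S^{-2/(d+1)}$ |
| convex, bounded values | $(R/r)^d\,\sigma/\varepsilon$ | $S^{-2/(d+2)}$ |
| nonconvex, bounded gradients | $(R/r)^d(\sigma/\nu)\log(R/r)$ | $(\log S/S)^{2/(d+1)}$ |

The main algorithmic ingredient is a counter whose gaps grow quadratically with its value. It averages about $T$ samples without bias, using only about $\sqrt T$ levels. The lower bound shows that every region of diameter about $r$ needs its own supply of about $\sigma/\nu$ states.

**Definitions and notations.**

- $\|\cdot\|$ is the Euclidean norm, and $B(R)$ is the closed ball of radius $R$ about $0$.
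- $\Pi$ is the projection onto $B(2R)$.
- $\mathsf R_\Lambda(z)$ rounds $z$ randomly to one of its two neighbors in $\Lambda\subset\mathbb R$, with mean $z$.
- $\mathsf R_\delta$ rounds each coordinate to $\delta\mathbb Z$ in this way.
- $c$ and $C$ are positive absolute constants.
- $A\lesssim A'$ means $A\le C^dA'$, and $\asymp$ means that both directions hold.

## 2 Related work

**Low-precision SGD.** Li et al. [2017] bound the error of SGD with stochastic rounding, with a floor linear in the grid spacing. Li and De Sa [2019] refine this bound and analyze logarithmic grids. Yang et al. [2019] show that the linear floor is real for this algorithm, and reduce it by averaging in high precision. De Sa et al. [2018] combine a low-precision offset with a high-precision center. We count all stored quantities, and our lower bound covers all machines.

**Finite-memory inference.** Our model follows Hellman and Cover [1970], who solved binary hypothesis testing in it. For the bias of a coin, Samaniego [1973] attained risk $O(1/S)$ and Leighton and Rivest [1986] proved it optimal. Berg et al. [2021] attained it deterministically. Jain and Tyagi [2018] study why estimation needs quadratically more states than testing. See Berg et al. [2024] for a survey. Our Lemma 7 is a state-by-state form of the Hellman–Cover bound. We prove it with the tree formula used by Leighton and Rivest.

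**Memory–query tradeoffs.** Woodworth and Srebro [2019] asked how memory limits convex optimization with exact gradients. Marsden et al. [2022] and Menart et al. [2026] prove lower bounds for that problem. Wu et al. [2026] study working memory for Gaussian mean estimation with a free clock. These results do not determine the cost of noise when an optimizer must also remember where to query.

**Techniques.** Unbiased compression with variance proportional to the squared signal is used for gradients by Alistarh et al. [2017] and for model differences by Tang et al. [2018]. We obtain this type of guarantee for a running sum. Unbiased counting on a nonuniform grid goes back to Morris [1978]. We also use random coordinate updates [Nesterov, 2012], the quadratic bound for Hölder gradients [Nesterov, 2015], one-point gradient estimates [Flaxman et al., 2005] and Poisson thinning [Beskos et al., 2006].

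## 3 Preliminary: low-precision stochastic gradient descent

Low-precision SGD iterates $x\leftarrow\mathsf R_\delta(x-\gamma g)$. Rounding adds variance at most $\delta\gamma\|g\|_1$. This is linear in $\gamma$, like the progress of the step, so a smaller step size does not remove it.

If $\mathbb E\|g\|^2\le G^2$, the resulting error floor is $\sqrt d\,\delta G/2$ [Li et al., 2017]. Even when $G$ is of order $\sigma$, this guarantee requires a grid with about
$$(\sigma R/\varepsilon)^d=(R/r)^d(\sigma/\nu)^d$$
points. Counting the possible answers gives a lower bound of only $(R/r)^d$. The question is the correct power of $\sigma/\nu$, between $0$ and $d$.

## 4 Memory-Optimal Algorithms

**Assumption 1.**

1. **Convexity:** $F$ is convex and bounded below.
2. **Hölder gradient:** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|^\alpha$ for some $\alpha\in[0,1]$. For $\alpha=0$, $\nabla F$ may be a fixed selection of subgradients.
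3. **Bounded variance:** each query $x$ returns a fresh sample $g$ whose law depends only on $x$, with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.
4. **Bounded solution:** $F$ has a global minimizer $x^*\in B(R)$.

Throughout, $r\le R$.

### 4.1 Nonuniform counter approach

We hold the model on a coarse grid and accumulate its next change in a separate counter, for a few coordinates at a time.

Two obvious counters are inadequate. A counter that estimates a gradient coordinate to accuracy $\nu$ throughout $[-\sigma,\sigma]$ needs order $(\sigma/\nu)^2$ states, by the Leighton–Rivest bound. A counter with a shorter range is biased, and a bias of order $\nu$ contributes $\nu R\gg\varepsilon$ to the usual convex analysis. Our counter is unbiased, and it becomes less accurate as the gradient grows.

Since $\sigma$ is only an upper bound, in this subsection we replace it by $\max\{\sigma,\nu\}$. Set
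$$T=\frac{\sigma^2}{\nu^2},\quad W=T\sigma,\quad \eta=\frac{\sigma}{\sqrt d},\quad \gamma=\frac{\varepsilon}{712\nu^2},\quad \delta=\frac{2\gamma\nu}{\sqrt d}=\frac{r}{356\sqrt d}.$$
Define levels by
$$\ell_0=0,\qquad \ell_{j+1}=\ell_j+\eta+\frac{\ell_j^2}{8W},$$
stopping at the first $\ell_J\ge2W$. Let $\Lambda=\{\pm\ell_j:j\le J\}$. A counter $y\in\Lambda$ is *full* if $|y|\ge W$. An answer $g$ is *large* if $\|g\|>W$.

> **Algorithm 1.**
>
> **Input:** $x=x_1\in\delta\mathbb Z^d\cap B(3R)$; a partition of the coordinates into $m$ blocks of size at most $b=\lceil d/m\rceil$; a halting parameter $h\in(0,1]$.
>
> 1. Start an epoch. Draw a uniform block $I$ and set $y_i=0$ for $i\in I$.
> 2. Query $g$ at $x$. Independently, an alarm rings with probability $1/T$.
> 3. If the alarm is silent and $g$ is not large, set $y_i\leftarrow\mathsf R_\Lambda(y_i+g_i)$ for each counter that is not full, and return to step 2.
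> 4. Otherwise set $\hat g_i=(y_i+c_ig_i)/T$ for $i\in I$, and $\hat g_i=0$ elsewhere. Here $c_i=T$ if $y_i$ is full and $g$ is not large, and $c_i=1$ in all other cases.
> 5. If the alarm rang, halt and output $x$ with probability $h$. Unless halted, set $x\leftarrow\mathsf R_\delta(\Pi(x-\gamma\hat g))$ and return to step 1.

Everything between two queries is one transition. The state is therefore $(x,I,y)$, or a halted copy of $x$. The test for a large answer uses the whole vector, so the length of an epoch does not depend on the block.

**Theorem 1.** *Under parts 1–3 of Assumption 1, the output of Algorithm 1 satisfies, for every $u\in B(R)$,*
$$\mathbb EF(x_{\rm out})-F^*\le\frac\varepsilon2+2\big(F(u)-F^*\big)+\frac{hm}{\gamma}\|x_1-u\|^2 .$$
*The algorithm makes $T/h$ point queries in expectation. Its number of states is at most*
$$(6000R/r)^d\,(1+mD^b),\qquad D:=17d^{1/4}\sigma/\nu .$$

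Choosing the parameters gives the following guarantee.

**Corollary 2.** *Let Assumption 1 hold and take $m=\min\{d,\lceil\log_2D\rceil\}$. Error $\varepsilon$ is attained with $\lesssim(R/r)^d\sigma/\nu$ states and at most $1424\,m\,\sigma^2R^2/\varepsilon^2$ expected queries.*

*If $\alpha=1$ and $F$ is $\mu$-strongly convex, the same state bound is attained with expected query count at most*
$$Cm\left(\frac L\mu\log\frac{4LR^2}{\varepsilon}+\frac{\sigma^2}{\mu\varepsilon}\right).$$

**Comparison with low-precision SGD.** The factor $(\sigma/\nu)^d$ of Section 3 becomes $\sigma/\nu$. For $\alpha=L=R=\sigma=1$, the bits per coordinate fall from $\log_2(1/\varepsilon)+O(1)$ to $\frac{d+1}{2d}\log_2(1/\varepsilon)+O(1)$.

**Query cost.** The query count is $O(m)$ times that of full-precision SGD. The factor $m$ is bounded in fixed dimension, and is at most logarithmic in general.

### 4.2 Matching lower bound

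Here $\sigma\ge0$ is again the actual noise bound.

**Theorem 3.** *Under Assumption 1, if $r\le cR$, then*
$$S^*(\varepsilon)\asymp(R/r)^d(1+\sigma/\nu).$$
*The lower bound holds even for additive noise with a known law and unlimited queries. For $\alpha=1$ and point queries, it holds even if $F$ is $(L/6)$-strongly convex.*

**Queries and memory together.** Fix $d$ and let $\alpha=L=R=\sigma=1$. With unlimited memory, the optimal query counts are of order $\varepsilon^{-2}$ for convex objectives and $\varepsilon^{-1}$ for strongly convex ones [Nemirovski and Yudin, 1983]. Corollary 2 reaches these orders with $O(\varepsilon^{-(d+1)/2})$ states. By Theorem 3, additional queries cannot reduce that order. Both resources can thus be minimized at once.

### 4.3 Function-value feedback

**Theorem 4.** *Replace part 3 of Assumption 1 by the following: queries lie in $B(4R)$, and a query $x$ returns a fresh value in $[-\sigma,\sigma]$ with mean $F(x)$, whose law depends only on $x$. If $r\le cR$ and $\sigma\ge5LR^{1+\alpha}$, then*
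$$S^*(\varepsilon)\asymp(R/r)^d\,\sigma/\varepsilon .$$

The condition on $\sigma$ asks that the range of the answers be at least of the order of the possible variation of $F$.

### 4.4 Tree walk approach

Without convexity, we use gradients to sample from a Gibbs distribution on a net. Let $V$ be a maximal subset of $B(R)$ with pairwise distances at least $r$. Then $2\le|V|\le(3R/r)^d$. The open $r$-balls about $V$ cover $B(R)$, so $V$ has a spanning tree with edges of length at most $2r$. Set
$$\lambda=8(\sigma/\nu)\ln|V|,\qquad k=\lceil2\lambda+\log_2(2|V|)\rceil .$$

> **Algorithm 2.** At a vertex $v$:
>
> 1. Halt and output $v$ with probability $h$.
> 2. Propose each tree neighbor $v'$ with probability $1/|V|$. With the remaining probability, stay.
> 3. Draw $n\sim\mathrm{Poisson}(\lambda)$. If $n>k$, stay.
> 4. Run $n$ trials, storing the number left. Each trial queries a uniform point of $[v,v']$ and passes with probability $\frac12-\frac{\langle g,v'-v\rangle}{4\sigma r}$.
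> 5. Move to $v'$ if all trials pass. Otherwise stay.

**Theorem 5.** *In Assumption 1, replace convexity by differentiability, and the variance bound by $\|g\|\le\sigma$. If $r\le cR$ and $\sigma\ge Cd\nu$, then*
$$S^*(\varepsilon)\asymp(R/r)^d(\sigma/\nu)\log(R/r).$$

**Comparison between the two algorithms.** In fixed dimension, dropping convexity costs only a logarithmic factor in states. The main benefit of convexity is speed: we claim no efficient query bound for Algorithm 2.

## 5 Conclusion

The state complexity of stochastic convex optimization is the number of possible answers times the size of one counter. We have determined it up to a factor $2^{O(d)}$, that is, up to $O(1)$ bits per coordinate.

The lower bounds are minimax over noise laws, and they charge for any clock. We do not claim them for Gaussian noise or for machines with a free clock. Finite-memory inference is known to behave differently in both settings [Hellman, 1974; Cover, 1969].

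# Supplemental Materials: Proofs

**Proof organization.** Section A gives two general bounds. Section B analyzes Algorithm 1, and Section C proves the matching lower bound. Sections D and E treat function values and nonconvex objectives.

**Notations.** We write $\Delta(x)=F(x)-F^*$. For a finite chain with initial law $\pi^{\rm in}$ and transition matrix $P$, the *limit law* is $\pi=\lim_n\frac1n\sum_{t<n}\pi^{\rm in}P^t$. For $A\subset\mathbb R^d$, $\pi(A)$ is the mass of the states whose output lies in $A$.

## A General bounds

The Hölder condition gives
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac{L}{1+\alpha}\|y-x\|^{1+\alpha}.\tag{1}$$

**Lemma 6.** $\|\nabla F(x)\|^2+\nu^2\le2\nu^2\big(1+\Delta(x)/\varepsilon\big)$.

*Proof.* Put $a=\|\nabla F(x)\|/\nu$. Apply (1) to a step of length $ra$ against the gradient. Young's inequality gives $a^{1+\alpha}/(1+\alpha)\le(a^2+1)/2$, so
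$$\Delta(x)\ge\varepsilon a^2-\varepsilon(a^2+1)/2 .$$
Rearranging proves the claim. ∎

**Lemma 7.** *Let two finite chains have the same initial law. Suppose that*
$$e^{-a_s}P(s,s')\le P'(s,s')\le e^{a_s}P(s,s')\quad\text{for all }s,s',$$
*with $a_s\ge0$. Then their limit laws satisfy $\pi'\le e^{2\sum_sa_s}\pi$.*

*Proof.* Both chains reach the same states, and we discard all others. Let each chain restart from the initial law with probability $\theta$ at every step. The hypothesis is preserved, and the chains become irreducible.

The Markov chain tree theorem [Leighton and Rivest, 1986] says that the stationary probability of a state $v$ in an irreducible chain is proportional to
$$\sum_{\mathcal T}\prod_{s\ne v}P(s,\mathrm{parent}_{\mathcal T}(s)),$$
where the sum is over spanning trees directed toward $v$. Each product uses each row at most once. Hence each sum, and the normalizing constant, changes by a factor between $e^{-\sum a_s}$ and $e^{\sum a_s}$.

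This proves the claim for the restarted chains, whose stationary laws have the form $\theta\sum_t(1-\theta)^t\pi^{\rm in}P^t$. These converge to the limit laws as $\theta\to0$. ∎

## B Analysis for Algorithm 1

**Lemma 8.** *We have $|\Lambda|\le D$. If $y\in\Lambda$, $|y|<W$ and $|g|\le W$, then*
$$\operatorname{Var}\mathsf R_\Lambda(y+g)\le\eta|g|+\frac{|g|y^2}{4W}+\frac{g^2}{4}.$$

*Proof.* The levels reach $\sqrt{8W\eta}$, or stop, within $\lceil\sqrt{8W/\eta}\rceil$ steps. While $0<\ell_j<2W$,
$$\frac1{\ell_j}-\frac1{\ell_{j+1}}\ge\frac1{8W+\ell_j}\ge\frac1{10W}.$$
So there are at most $10W/\sqrt{8W\eta}$ further steps. Since $W/\eta=T\sqrt d\ge1$, we get $J\le8\sqrt{W/\eta}$, and hence $2J+1\le D$.

The point $z=y+g$ lies in a gap of $\Lambda$ of length at most
$$\eta+\frac{z^2}{8W}\le\eta+\frac{y^2+g^2}{4W}.$$
The rounding variance is at most this length times $\operatorname{dist}(z,\Lambda)\le|g|$. Now use $|g|\le W$. ∎

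For the analysis, imagine running counters on all $d$ coordinates, and let $Z$ be the vector formed in step 4. The end of an epoch depends on neither the counters nor the block. Thus $\hat g$ is the restriction of $Z$ to an independent uniform block.

**Lemma 9.** *Consider an epoch at $x$ with $\tau$ queries, and put $w=\mathbb E\tau/T$. Then:*

1. $\mathbb EZ=w\nabla F(x)$;
2. $\mathbb E\|Z\|^2\le176\,w\,(\|\nabla F(x)\|^2+\nu^2)$;
3. $\nu^2\le2w\,(\|\nabla F(x)\|^2+\nu^2)$;
4. *the machine halts in this epoch with probability $hw$.*

*Proof.* Let $q_0$ be the probability of a large answer. Each query ends the epoch, independently of the past, with probability $q=q_0+(1-q_0)/T$. Hence $\mathbb E\tau=1/q$ and $q\ge\max\{q_0,1/T\}$.

Each query causes a halt with probability $h/T$, which proves part 4. Markov's inequality gives $q_0\le(\|\nabla F(x)\|^2+\sigma^2)/W^2$. Therefore
$$1/w=qT\le1+Tq_0\le2+\|\nabla F(x)\|^2/\nu^2,$$
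which proves part 3.

Now fix a coordinate $i$. Write $g_t$ for that coordinate of the $t$-th answer. Let $p$ be its mean, $\sigma_i^2$ its variance, and $v=p^2+\sigma_i^2$. Write $y_t$ for the counter after $t<\tau$ queries. For every function $\phi$,
$$\mathbb E\sum_{t=1}^{\tau}\phi(y_{t-1})=\frac1q\,\mathbb E\phi(y_{\tau-1}).\tag{2}$$

*The mean.* The quantity $TZ_i$ is the sum of the increments $y_t-y_{t-1}$ for $t<\tau$ and the final increment $c_ig_\tau$. Condition on the past and on $\tau\ge t$. If the counter is not full, unbiased rounding makes the mean of the $t$-th increment equal to $p$. If it is full, that increment is
$$g_t\mathbf 1_{\rm large}+Tg_t\mathbf 1_{\rm not\ large}\mathbf 1_{\rm alarm},$$
which also has mean $p$. Thus $T\,\mathbb EZ_i=p\,\mathbb E\tau$, proving part 1.

*The stored value.* Let $M=\mathbb Ey_{\tau-1}^2$, which is finite. Condition as before, with $y_{t-1}=y$ not full. We have
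$$|\mathbb Eg_t\mathbf 1_{\rm not\ large}|\le|p|+\sqrt{vq},\qquad \mathbb E|g_t|\le\sqrt v\le|p|+\sigma .$$
By Lemma 8, the expected rounding variance is at most
$$\eta\sqrt v+\frac{(|p|+\sigma)y^2}{4W}+\frac v4\le\eta^2+\frac v2+\frac{|p||y|}4+\frac{qy^2}4 .$$
It follows that
$$\begin{aligned}
\mathbb E\big[(y_t^2-y^2)\mathbf 1_{t<\tau}\big]
&\le\frac94|p||y|+2|y|\sqrt{vq}+\frac q4y^2+\frac32v+\eta^2\\
&\le\frac{3q}4y^2+\frac{81p^2}{16q}+\frac{11}2v+\eta^2 .
\end{aligned}$$
The second line applies $|y|a\le qy^2/4+a^2/q$ twice. The bound also holds for a full counter, since the left side is then zero.

Summing over $t\le\tau$ and using (2) gives
$$M\le\frac34M+\frac1q\Big(\frac{81p^2}{16q}+\frac{11}2v+\eta^2\Big).$$
Since $1\le1/q\le T$, we conclude that
$$M\le\big(43Tp^2+22\sigma_i^2+4\eta^2\big)/q.\tag{3}$$

*The final increment.* The factor $c_i=T$ requires both a full counter and an alarm. So (2) gives
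$$\mathbb E(c_ig_\tau)^2\le\frac vq+\frac{Tv}{q}\Pr(|y_{\tau-1}|\ge W)\le\frac vq+\frac{Tp^2}q+M .$$
In the last step we bounded the probability by $1$ for the part $p^2$ of $v$, and by $M/W^2$ for the part $\sigma_i^2$. We also used $T\sigma_i^2/(qW^2)\le1$.

Together with (3), this yields
$$T^2\,\mathbb EZ_i^2\le2M+2\,\mathbb E(c_ig_\tau)^2\le\big(176Tp^2+90\sigma_i^2+16\eta^2\big)/q .$$
Sum over $i$, using $\sum_i\sigma_i^2\le\sigma^2$, $d\eta^2=\sigma^2$ and $\sigma^2/T=\nu^2$. This proves part 2. ∎

Projection can move every coordinate off the grid. The next lemma shows that it pays for the extra rounding that it causes.

**Lemma 10.** *If $z_i\in\delta\mathbb Z$ for all $i\notin I$, and $u\in B(R)$, then*
$$\mathbb E\|\mathsf R_\delta(\Pi z)-u\|^2\le\|z-u\|^2+|I|\delta^2/4 .$$

*Proof.* Let $e=z-\Pi z$. The rounding variance is at most $\delta^2/4$ for $i\in I$, and at most $\delta|e_i|$ for $i\notin I$. Its total is at most $|I|\delta^2/4+\delta\sqrt d\,\|e\|$.

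If $e\ne0$, then $\Pi z=2Re/\|e\|$, so $\langle e,\Pi z-u\rangle\ge R\|e\|$. Therefore
$$\|\Pi z-u\|^2\le\|z-u\|^2-2R\|e\|.$$
Add the two bounds and use $\delta\sqrt d\le R$. ∎

**Proof of Theorem 1.** The model always lies in $\delta\mathbb Z^d\cap B(3R)$. The grid cubes about these points are disjoint and lie in $B(4R)$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(6000R/r)^d$ such points. Lemma 8 now gives the state count. Each query halts with probability $h/T$, which gives the query count.

Let $x^+$ be the update computed in an epoch at $x$, whether or not the machine halts. By Lemma 10 and parts 1–2 of Lemma 9,
$$\mathbb E\|x^+-u\|^2\le\|x-u\|^2-\frac{2\gamma w}m\langle\nabla F(x),x-u\rangle+\frac{176\gamma^2w}m\big(\|\nabla F(x)\|^2+\nu^2\big)+\frac{d\delta^2}{4m}.$$
Since $d\delta^2/4=\gamma^2\nu^2$, part 3 of Lemma 9 absorbs the last term by changing $176$ to $178$. Lemma 6 and the choice of $\gamma$ give
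$$178\gamma\big(\|\nabla F(x)\|^2+\nu^2\big)\le\big(\varepsilon+\Delta(x)\big)/2 .$$
Convexity gives $\langle\nabla F(x),x-u\rangle\ge\Delta(x)-\Delta(u)$. Hence
$$\mathbb E\|x^+-u\|^2\le\|x-u\|^2-\frac{\gamma w}{m}\Big(\Delta(x)-\frac\varepsilon2-2\Delta(u)\Big).$$

Let $E_j$ be the event that epoch $j$ is run, and let $x_j$ be its model. Telescoping, and dropping the nonnegative squared distance upon halting, gives
$$\sum_j\mathbb E\Big[\mathbf 1_{E_j}\,hw(x_j)\Big(\Delta(x_j)-\frac\varepsilon2-2\Delta(u)\Big)\Big]\le\frac{hm}\gamma\|x_1-u\|^2 .$$
The machine halts almost surely, and $\Delta$ is bounded on the grid. By part 4 of Lemma 9, the left side equals $\mathbb E\Delta(x_{\rm out})-\varepsilon/2-2\Delta(u)$. ∎

**Proof of Corollary 2.** The choice of $m$ ensures $D^b\le2^dD$, which gives the state bound. For the first claim, apply Theorem 1 with $x_1=0$, $u=x^*$ and $h=r^2/(1424mR^2)$.

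For the second claim, run phases $j=1,2,\dots$ with targets $\varepsilon_j=4^{-j}LR^2$, until $\varepsilon_j\le\varepsilon$. The first phase starts at $0$. The grids are nested, so each later phase can start at the preceding output. In every phase $\gamma=1/(712L)$, and we take $h=\gamma\mu/(16m)$.

Let $e_j$ be the expected error after phase $j$. Strong convexity gives $\|x-x^*\|^2\le2\Delta(x)/\mu$. Theorem 1 therefore yields $e_j\le\varepsilon_j/2+e_{j-1}/8$. Since $e_0\le\varepsilon_0$, induction gives $e_j\le\varepsilon_j$.

The state bound at least doubles from one phase to the next, so the total is at most twice the last bound. Phase $j$ makes at most $Cm(L/\mu)\big(1+\sigma^2/(L\varepsilon_j)\big)$ expected queries. Summing completes the proof. ∎

## C Analysis for the lower bound

**Proof of Theorem 3.** The upper bound is Corollary 2. For the lower bound, we place a separate testing problem in each of many disjoint balls.

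*The objectives.* Let $H(z)=\|z\|^2/2$ for $\|z\|\le1$, and $H(z)=\|z\|-1/2$ otherwise. Define
$$\psi(z)=\tfrac1{100}z_1(1-\|z\|^2)_+^3,\qquad H_\pm=H\mp\psi .$$
Differentiation gives $\|\nabla\psi\|\le0.07$ and $\|\nabla^2\psi\|_{\rm op}\le0.42$. So $H_\pm$ is convex, and its gradient is $\frac32$-Lipschitz with norm at most $\frac32$. In particular, the gradient is $\alpha$-Hölder with constant $3$.

Since $H_\pm(0)=0$ and $\|\nabla H_\pm(0)\|=10^{-2}$, we have $\min H_\pm\le-10^{-4}/3$. The sets $\{H_+<0\}$ and $\{H_-<0\}$ lie in the open unit ball. They are disjoint, because $H_++H_-\ge0$.

Let $K=4\cdot10^5$ and $\rho=Kr$. For small $c$, we have $\rho\le R/2$. Take a maximal $2\rho$-separated set of centers $\theta\in B(R/2)$. It has $N\ge(R/(4\rho))^d$ elements. The open balls $U_\theta$ of radius $\rho$ about them are disjoint and lie in $B(R)$. Put
$$F_{\theta,\pm}(x)=\frac{L\rho^{1+\alpha}}3H_\pm\Big(\frac{x-\theta}\rho\Big).$$
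These functions satisfy parts 1, 2 and 4 of Assumption 1. Moreover:

- $F_{\theta,+}$ and $F_{\theta,-}$ have equal values and gradients outside $U_\theta$.
- Their gradients have norm at most $L\rho^\alpha/2\le K\nu/2$.
- The sets $A_\pm=\{F_{\theta,\pm}<0\}\subset U_\theta$ are disjoint, and every point outside $A_\pm$ has error at least $4\varepsilon$ for $F_{\theta,\pm}$.

Suppose that a machine has error at most $\varepsilon$. By Markov's inequality, its limit laws under $F_{\theta,\pm}$ satisfy
$$\pi_+(A_+)\ge\tfrac34,\qquad\pi_-(A_+)\le\tfrac14.\tag{4}$$
In particular, each $U_\theta$ contains an output, so $S\ge N$. This settles the case $\sigma=0$.

*The oracle.* For $\sigma>0$, return $\nabla F(x)+\xi$, where $\xi$ has density proportional to $e^{-2d\|\xi\|/\sigma}$. Then $\mathbb E\|\xi\|^2=d(d+1)\sigma^2/(4d^2)\le\sigma^2$.

Let $\kappa=Kd\nu/\sigma$. At every query, the density of the answer is within a factor $e^{\pm\kappa}$ of the density of $\xi$. Write $P_\pm$ for the transition matrices under $F_{\theta,\pm}$, and $P_0$ for the matrix under pure noise. The two answer laws agree outside $U_\theta$, so
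$$|P_+(s,s')-P_-(s,s')|\le Q_s(U_\theta)(e^\kappa-e^{-\kappa})P_0(s,s'),\qquad P_0\le e^\kappa P_\pm .$$

If $\kappa\le1/2$, then $e^{2\kappa}-1\le4\kappa$, and Lemma 7 applies with $a_s=4\kappa Q_s(U_\theta)$. Together with (4), it gives
$$\ln3\le8\kappa\sum_sQ_s(U_\theta).$$
Sum over $\theta$. Since the balls are disjoint, $\sum_\theta Q_s(U_\theta)\le1$ for each $s$. Thus $S\ge N/(8\kappa)$. If $\kappa>1/2$, this already follows from $S\ge N$. Consequently
$$S\ge\Big(\frac R{4Kr}\Big)^d\max\Big\{1,\frac{\sigma}{8Kd\nu}\Big\},$$
which is the claimed bound.

*Strong convexity.* For $\alpha=1$, use $H(z)=\|z\|^2/2$ everywhere. The Hessians of $F_{\theta,\pm}$ then have eigenvalues between $L/6$ and $L/2$. With point queries, rows of states that query outside $U_\theta$ are identical. All other rows agree within a factor $e^{\pm2\kappa}$. The same argument applies. ∎

## D Analysis for function-value feedback

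**Proof of Theorem 4.** *Upper bound.* Let $a=r/\sqrt d$, and let $X$ be uniform on $[-a/2,a/2]^d$. The function $\bar F(x)=\mathbb EF(x+X)$ satisfies parts 1–2 of Assumption 1. Jensen's inequality and (1) give $F\le\bar F\le F+\varepsilon/2$.

To estimate $\partial_i\bar F(x)$, draw and store a uniform sign $\zeta$. Query $x+X$, with $X_i$ replaced by $\zeta a/2$. If $Y$ is the answer, set $g_i=2\zeta Y/a$. Integrating along coordinate $i$ shows that $\mathbb Eg_i=\partial_i\bar F(x)$. All these queries lie in $B(4R)$.

A vector of such estimates has norm at most $\sigma'=2d\sigma/r$. Run Algorithm 1 on $\bar F$ with noise bound $\sigma'$, $m=d$, $x_1=0$ and $h=r^2/(1424dR^2)$. No answer is large, so only the active coordinate needs to be generated. Storing $\zeta$ doubles the number of states.

Theorem 1 with $u=x^*$ gives $\mathbb E\bar F(x_{\rm out})\le\inf\bar F+2\varepsilon$. The error for $F$ is therefore at most $3\varepsilon$. Since $\sigma'/\nu=2d\sigma/\varepsilon$, replacing $\varepsilon$ by $\varepsilon/3$ proves the upper bound.

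*Lower bound.* Use the functions $F_{\theta,\pm}$ of Section C, with the original $H$. They vanish at $\theta$, so on $B(4R)$ their absolute values are at most $\frac52LR^{1+\alpha}\le\sigma/2$.

Let the oracle return $\sigma$ with probability $(1+F(x)/\sigma)/2$, and $-\sigma$ otherwise. Both probabilities are at least $1/4$. Also,
$$|F_{\theta,+}-F_{\theta,-}|\le K^2\varepsilon\,\mathbf 1_{U_\theta}.$$
Thus Lemma 7 applies with $a_s=2K^2\varepsilon\,Q_s(U_\theta)/\sigma$. Using (4) and summing over $\theta$ gives $S\ge N\sigma/(4K^2\varepsilon)$. ∎

## E Analysis for Algorithm 2

**Proof of Theorem 5.** *Upper bound.* Algorithm 2 needs two states per vertex and $k$ states per directed edge. This totals at most $2|V|(k+1)$, which has the claimed order.

A trial on $(v,v')$ passes with probability
$$p=\frac12-\frac{F(v')-F(v)}{4\sigma r}.$$
A proposal therefore succeeds with probability
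$$\sum_{n\le k}e^{-\lambda}\frac{(\lambda p)^n}{n!}=e^{-\lambda(1-p)}\chi_{vv'},\qquad\chi_{vv'}:=\Pr(\mathrm{Poisson}(\lambda p)\le k).$$
Markov's inequality gives $1-\chi_{vv'}\le e^\lambda2^{-k}\le1/(2|V|)$.

Ignore halting for now, and consider the chain of successive vertices. Its forward and backward probabilities on an edge have ratio
$$e^{-\beta(F(v')-F(v))}\frac{\chi_{vv'}}{\chi_{v'v}},\qquad\beta=\frac{\lambda}{2\sigma r}=\frac{4\ln|V|}\varepsilon .$$
A chain on a tree is reversible. Along any path, the product of the $\chi$'s lies in $[1/2,1]$. So the stationary law is at most four times the Gibbs law on $V$, which is proportional to $e^{-\beta F}$.

The entropy of the Gibbs law is at least $\beta\,\mathbb E(F-\min_VF)$ and at most $\ln|V|$. Hence the stationary mean of $F$ is at most $\min_VF+\varepsilon$. Since $\nabla F(x^*)=0$, inequality (1) gives $\min_VF\le F^*+\varepsilon$.

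Every edge and self-loop has probability at least $e^{-\lambda}/|V|$. The chain thus converges at a rate independent of the instance. Also, $F$ varies by at most $2\sigma R$ on $V$. A sufficiently small $h$, independent of the instance, therefore gives error at most $3\varepsilon$. Replace $\varepsilon$ by $\varepsilon/3$.

*Lower bound.* With the balls of Section C, define
$$F_\theta(x)=-\frac{L\rho^{1+\alpha}}{100}\Big(1-\frac{\|x-\theta\|^2}{\rho^2}\Big)_+^3 .$$
This function satisfies the Hölder condition and has gradient norm at most $K\nu$. Every point outside $U_\theta$ has error at least $2\varepsilon$. A successful machine therefore has $\pi_\theta(U_\theta)\ge1/2$.

Let the oracle return $\pm\sigma e_i$ with probability $(1\pm d\,\partial_iF(x)/\sigma)/(2d)$, where $e_i$ is the $i$-th basis vector. This is unbiased. It is valid because $\kappa=Kd\nu/\sigma\le1/2$ when $C\ge2K$.

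Compare $F_\theta$ with the zero function, whose limit law is $\pi_0$. Lemma 7 applies with $a_s=2\kappa Q_s(U_\theta)$. By averaging, some $\theta$ satisfies both
$$\sum_sQ_s(U_\theta)\le\frac{3S}N\qquad\text{and}\qquad\pi_0(U_\theta)\le\frac3N .$$
For this $\theta$, we obtain $\frac12\le\frac3Ne^{12\kappa S/N}$. Equivalently,
$$S\ge\frac{N\ln(N/6)}{12\kappa}.$$
Since $N\ge(R/(4Kr))^d$ and $r\le cR$, this is the claimed bound. ∎
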